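# Approximate Capacity and the Value of Prediction for K-User Multi-Modal Broadcast Erasure Channels with Exchangeable Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the statistics of a broadcast channel change on a known timetable, a transmitter with feedback can code across the changes. We study the $K$-user broadcast erasure channel with private messages and ACK/NACK feedback. The block consists of any finite number of modes with lengths linear in the blocklength, and the receivers are exchangeable in each mode. We give an explicit polytope $\mathcal T$, which depends on the order of the modes, such that the capacity region lies between $\frac12\mathcal T$ and $21\,\mathcal T$. We also determine the sum capacity within a factor of two. Three further results are sharp. First, for independent erasures, coding across modes increases the sum capacity if and only if the erasure probability drops at some point. Second, the largest factor in sum rate that can be gained by coding across modes, or by reordering them, is $(1+o(1))\ln K/\ln\ln K$. Third, the worst-case factor in symmetric rate that is lost by not knowing the future modes is $(1+o(1))\ln\ln K$.

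**Index Terms.** Broadcast erasure channel, feedback, multi-modal channels, approximate capacity, competitive analysis.

## I. Introduction

Satellite orbits and reconfigurable antennas produce channels whose statistics change at predictable times. Vahid and Lin [1] modeled this by the multi-modal broadcast packet erasure channel (BPEC). For two users and two long modes, they derived outer bounds and met them when a poor mode is followed by a sufficiently short good one. Their code gathers overheard packets in the first mode and multicasts combinations of them in the second. It beats separate coding in each mode, and they suggested that a reversed scheme might attain the same rates when the good mode comes first.

That work raises three questions. How much can inter-modal coding gain? Does the order of the modes matter? How much does the transmitter need to know about the future? The benefit of overhearing grows with the number of receivers, so we ask these questions for $K$ users and arbitrarily many modes. As in [1], the users are statistically alike: we assume that their erasures are exchangeable.

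Our main theorem shows that, up to universal constants, this channel behaves like a production line. Data for $k$ users must pass through stages $k,k-1,\dots,1$ in that order. The speed of stage $j$ in a mode is the probability that at least one of $j$ given users receives a packet. The converse holds for all codes, while the matching codes are linear over any finite field.

This description leads to answers to all three questions for the symmetric rate. With independent erasures, separate coding is optimal exactly when the channel never improves. The largest inter-modal gain is asymptotic to $\ln K/\ln\ln K$, and reversing time can remove all of it. A transmitter with no forecast loses a worst-case factor asymptotic to $\ln\ln K$.

**Related work:** The stationary BPEC with feedback was solved for two users in [2], and for three users or any number of symmetric users in [3], [4]. The multi-antenna analogue is [5]. For two users, capacity is known with ergodic random states [6], [7] and with parallel inputs [8]. Layered channels are studied in [9]. In these capacity results every channel condition recurs throughout the block, so no question of order arises. We know of no earlier constant-factor characterization for an ordered sequence of modes with arbitrary $K$.

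We use several existing ideas. Our converse starts from the physically degraded enhancement used in [3]–[6]. The new step is to withdraw the genie's information gradually during the block. The recycling of overheard combinations in Section V-A is that of [3]–[5], rearranged into rounds. The resulting durations have the form found in decentralized caching [10] and its erasure version [11]. The new step there is a randomized grouping of rounds into stages. We measure the value of prediction by a competitive ratio, as Langberg and Sabag [12] do for point-to-point channels with unknown statistics.

**Organization:** Section II gives the model and Section III the results. Sections IV and V prove the outer and inner bounds. Section VI treats inter-modal gain and order, and Section VII treats prediction. Section VIII concludes.

## II. Problem Formulation

**Multi-modal BPEC:** There are $K\ge2$ receivers, indexed by $[K]=\{1,\dots,K\}$, and $M$ consecutive modes. Mode $m$ lasts $\lfloor n\eta_m\rfloor$ slots, where $\eta_m>0$. The parameters stay fixed as $n\to\infty$. All rates scale with the $\eta_m$, so we do not require $\sum_m\eta_m=1$.

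**Input-output relationship:** In slot $t$ the transmitter sends $X[t]\in\mathbb F_q$, where $q$ is any prime power. A random set $S[t]\subseteq[K]$ receives it. Thus $Y_k[t]=X[t]$ if $k\in S[t]$, and $Y_k[t]$ is an erasure otherwise. Entropies are in base $q$.

**Channel statistics:** The sets $S[t]$ are independent of each other and of the messages. Within a mode they have a common law, which is *exchangeable*, that is, invariant under permutations of the users. For $t$ in mode $m$, put
$$c_m(j)=\Pr\big(S[t]\cap[j]\neq\emptyset\big),$$
and assume $c_m(1)>0$. *Independent erasures* are the special case $c_m(j)=1-\delta_m^j$ with $0\le\delta_m<1$.

By exchangeability, the increments of $c_m$ are nonincreasing. Hence
$$c_m(j)\text{ is nondecreasing and }c_m(j)/j\text{ is nonincreasing in }j.\tag{1}$$
The list $\sigma$ of the laws and lengths of the modes is the *mode sequence*.

**Encoding and decoding:** The messages $W_1,\dots,W_K$ are independent, and $W_k$ consists of $\lfloor nR_k\rfloor$ uniform symbols. The input $X[t]$ is a function of the messages and $S^{t-1}$. Each receiver decodes from its own outputs and the whole sequence of reception sets. A code may depend on $\sigma$. Our constructions use shared random coefficients, which can be fixed by averaging.

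**Capacity region:** The region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing error probability. It is symmetric, and it is convex because two codes can share every mode. The sum capacity is therefore $KC_{\rm sym}$, where $C_{\rm sym}=\max\{R:(R,\dots,R)\in\mathcal C\}$.

**Codes without a forecast:** Let $\Sigma$ be a finite family of mode sequences. A *forecast-free code* has one set of messages, of a common length proportional to $n$, and an encoder for each $\sigma\in\Sigma$. If two sequences agree in their first $m$ modes, their encoders must agree during those modes. The code achieves the rates $(R(\sigma))_{\sigma\in\Sigma}$ if, under each $\sigma$, every user recovers the first $\lfloor nR(\sigma)\rfloor$ symbols of its message with probability tending to one.

Let $\Pi(\Sigma)$ be the infimum of the $\Pi$ for which the rates $C_{\rm sym}(\sigma)/\Pi$ are achievable in this sense. The *value of prediction* is $\Pi_K=\sup_\Sigma\Pi(\Sigma)$.

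**Remark 1 (Transient modes).** As in [1], one may insert transient modes of total length $o(n)$ at known times. Our codes can idle in them, and each such slot adds at most one to the bound in Lemma 2. The inner and outer bounds are unaffected.

## III. Main Results & Insights

### A. Parameters & Definitions

A *route of length $k$* is a list of modes $\mathbf m=(m_k,\dots,m_1)$ with $m_k\le\dots\le m_1$. It places stage $j$ in mode $m_j$. A *schedule* assigns a rate $\rho(A,\mathbf m)\ge0$ to each nonempty $A\subseteq[K]$ and each route of length $|A|$, subject to
$$\sum_{A,\mathbf m}\rho(A,\mathbf m)\sum_{j:\,m_j=m}\frac1{c_m(j)}\le\eta_m\qquad\text{for all }m.\tag{2}$$
Let $\mathcal T$ be the set of vectors $\sum_{A,\mathbf m}\rho(A,\mathbf m)\mathbf 1_A$ obtained from schedules. It is a symmetric polytope. It is closed under decreasing coordinates in the nonnegative orthant, since we may delete a user from $A$ together with the first stage of its route.

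Let $F$ be the largest total rate of a schedule that uses only $A=[K]$. For probability vectors on $[K]$, write $w\succeq w'$ if $\sum_{i\le j}w(i)\le\sum_{i\le j}w'(i)$ for all $j$. Recall that this holds whenever $w(j)/w'(j)$ is nondecreasing in $j$. Section IV-A shows that
$$F=\min_{w_1\succeq\dots\succeq w_M}\ \sum_m\eta_m\max_j c_m(j)w_m(j).\tag{3}$$
This is a linear program with $O(KM)$ variables.

Finally, put
$$r_m=\Big(\sum_{j=1}^K\frac1{c_m(j)}\Big)^{-1},\qquad R_{\rm sep}=\sum_m\eta_mr_m,\qquad H_j=\sum_{i=1}^j\frac1i .$$
The number $r_m$ is the symmetric capacity per slot of mode $m$ alone [3], [4]. So $R_{\rm sep}$ is the best symmetric rate of separate coding.

### B. Statement of the Main Results

**Theorem 1.** *For every $K$ and every sequence of exchangeable modes,*
$$\tfrac12F\le C_{\rm sym}\le F\qquad\text{and}\qquad\tfrac12\mathcal T\subseteq\mathcal C\subseteq21\,\mathcal T .$$
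*The inner bounds are achieved by linear codes.*

The next result identifies when inter-modal coding helps.

**Theorem 2.** *For independent erasures, $C_{\rm sym}=R_{\rm sep}$ if and only if $\delta_1\le\dots\le\delta_M$. In that case the sum capacity is exactly*
$$\sum_{m=1}^M\frac{K\eta_m}{\sum_{j=1}^K(1-\delta_m^j)^{-1}} .$$

**Theorem 3.** *Every sequence of exchangeable modes satisfies*
$$R_{\rm sep}\le C_{\rm sym}\le\frac{H_K}{\ln(1+H_K)}R_{\rm sep}.$$
*For every $K$ there is a two-mode sequence with independent erasures for which*
$$C_{\rm sym}\ge\frac{H_K}{4+\ln H_K}R_{\rm sep},$$
*and whose time reversal has symmetric capacity $R_{\rm sep}$. Hence the largest inter-modal gain, and the largest ratio between the sum capacities of two orderings of the same modes, are both $(1+o(1))\ln K/\ln\ln K$.*

**Theorem 4.** *For exchangeable modes, $\Pi_K\le2+2\ln(1+H_K)$ for every $K$, and*
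$$\Pi_K=(1+o(1))\ln\ln K\qquad(K\to\infty).$$
*The lower bound already holds for families of two-mode sequences with independent erasures.*

**Remark 2 (Comparison to prior outer bounds).** The bounds of [1] and the usual degraded bound do not change when the modes are permuted. By Theorem 3, every $K$-user outer bound with this property is loose by a factor of at least $(1-o(1))\ln K/\ln\ln K$ on some channel. Theorem 1 therefore requires a converse that is sensitive to order.

### C. Illustration of the Results

The main example of [1] has $K=2$, $(\delta_1,\delta_2)=(3/4,0)$ and $(\eta_1,\eta_2)=(32/35,3/35)$. Taking $w_1=w_2=(7/11,4/11)$ in (3) bounds the sum rate by $2/5$, which is achieved in [1].

Now exchange the two modes. By Theorem 2, the sum capacity becomes
$$\frac3{35}+\frac{32}{35}\cdot\frac7{22}=\frac{29}{77}<\frac25 .$$
So no reversed scheme, linear or otherwise, recovers the forward rate. Theorem 3 shows that this small loss becomes unbounded as $K$ grows.

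## IV. Converse Proof of Theorem 1

### A. The dual of the scheduling problem

**Lemma 1.** *Let $b_1,\dots,b_K\ge0$. The maximum of $\sum\rho(A,\mathbf m)b_{|A|}$ over schedules equals the minimum of $\sum_m\eta_m\theta_m$ over numbers $\theta_m$ and functions $P_m$ on $\{0,\dots,K\}$ with $P_m(0)=0$ and*
$$0\le P_m(j)-P_m(j-1)\le\frac{\theta_m}{c_m(j)},\qquad b_j\le P_1(j)\le\dots\le P_M(j)\qquad(j\in[K]).\tag{4}$$

*Proof.* Define the price of a route as $\sum_j\theta_{m_j}/c_{m_j}(j)$. By linear programming duality, the maximum equals the minimum of $\sum_m\eta_m\theta_m$ over those $\theta\ge0$ for which every route of each length $k$ has price at least $b_k$.

Given such $\theta$, let $P_m(k)$ be the least price of a route of length $k$ that uses only modes $m,\dots,M$. Deleting the first stage, or prepending a stage in mode $m$, gives the first pair of inequalities in (4). The others are immediate.

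Conversely, assume (4). Since $m_j\le m_{j-1}$, the price of a route is at least
$$\sum_{j=1}^k\big[P_{m_j}(j)-P_{m_j}(j-1)\big]\ge P_{m_k}(k)\ge b_k .\qquad\blacksquare$$

For $b=(0,\dots,0,1)$, replacing $P_m$ by $\min\{P_m,1\}$ preserves (4). Each $P_m$ is then the distribution function of a probability vector $w_m$. This proves (3).

### B. A genie that withdraws

Fix a code. For $A\subseteq[K]$, let
$$h_t(A)=H\big(X[t]\mid W_A,Y_A^{t-1},S^{t-1}\big).$$
This lies in $[0,1]$ and is nonincreasing in $A$. Let $I_k$ be the mutual information between $W_k$ and everything that receiver $k$ has at the end. For a reliable code, Fano's inequality gives $nR_k\le I_k+o(n)$. We write $t\in m$ when slot $t$ belongs to mode $m$.

**Lemma 2.** *If $[K]\setminus\{k\}\supseteq A_1\supseteq\dots\supseteq A_M$, then*
$$I_k\le\sum_m\sum_{t\in m}c_m(|A_m|+1)\big[h_t(A_m)-h_t(A_m\cup\{k\})\big].$$

*Proof.* For $A\not\ni k$, put $\Phi_t(A)=I(W_k;W_A,Y^t_{A\cup\{k\}},S^t)$. This is nondecreasing in $A$, and $\Phi_0(A)=0$.

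The set $S[t]$ is independent of the messages, the past and $X[t]$. Given $S[t]$, the outputs of $A\cup\{k\}$ reveal either $X[t]$ or nothing. So for $t\in m$,
$$\begin{aligned}\Phi_t(A)-\Phi_{t-1}(A)&=c_m(|A|+1)\,I\big(W_k;X[t]\mid W_A,Y^{t-1}_{A\cup\{k\}},S^{t-1}\big)\\&\le c_m(|A|+1)\big[h_t(A)-h_t(A\cup\{k\})\big].\end{aligned}$$
Sum this with $A=A_m$ during mode $m$. At each change of mode, passing from $A_m$ to $A_{m+1}$ cannot increase $\Phi$. The final value of $\Phi$ is at least $I_k$. $\blacksquare$

### C. The sum rate

Let $\bar h_t(j)$ be the average of $h_t$ over sets of size $j$, and put $d_t(j)=\bar h_t(j-1)-\bar h_t(j)$. Then
$$d_t(j)\ge0,\qquad\sum_jd_t(j)\le1.\tag{5}$$

Fix $J_1\ge\dots\ge J_M$ in $[K]$. Choose $k$ uniformly, order the other users uniformly, and let $A_m$ consist of the first $J_m-1$ of them. Both $A_m$ and $A_m\cup\{k\}$ are uniform among sets of their sizes. Averaging Lemma 2 gives
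$$\frac1K\sum_kI_k\le\sum_m\sum_{t\in m}c_m(J_m)\,d_t(J_m).\tag{6}$$

If $w_1\succeq\dots\succeq w_M$, the quantile coupling gives random $J_1\ge\dots\ge J_M$ with $J_m\sim w_m$. Averaging (6) and using (5), we get
$$\frac1K\sum_kI_k\le n\sum_m\eta_m\max_jc_m(j)w_m(j).$$
By (3) and Fano's inequality, $C_{\rm sym}\le F$.

### D. The whole region

With unequal rates we cannot average over all users. We average within groups of geometrically increasing weight, and join the groups into a single chain.

Let $R$ be achievable and let $\mu\ge0$ be nonzero. It suffices to prove $\mu\cdot R\le21\Theta$, where $\Theta=\max_{R'\in\mathcal T}\mu\cdot R'$. By symmetry and rearrangement, assume that $\mu$ and $R$ are both nonincreasing and that $\mu_1=1$. Write $\mu(A)=\sum_{k\in A}\mu_k$. Lemma 1 with $b_j=\mu([j])$ gives $\theta_m$ and $P_m$ satisfying (4), with $\sum_m\eta_m\theta_m=\Theta$.

**Step 1: Concave prices.** Replace each $P_m$ by its least concave majorant on $[0,K]$. This keeps $P_m(0)=0$, monotonicity in $j$, and the chain of inequalities in (4). It also keeps the upper bound on increments. Indeed, suppose $[j-1,j]$ lies in a linear piece whose right endpoint $j'$ is a point of contact. Its slope is at most the original increment at $j'$, which is at most $\theta_m/c_m(j')\le\theta_m/c_m(j)$.

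For $0\le v\le\mu([K])$, let $Q_m(v)=\min\{u:P_m(u)\ge v\}$. This function is increasing and convex in $v$, vanishes at $0$, and is nonincreasing in $m$.

**Step 2: Groups.** Put $a_i=2^i-1$ for $i\ge0$. Starting with $G_1=\{1\}$, let $G_i$ be the shortest next block of consecutive users with $\mu(G_i)\ge a_i$. Let $G_L$ be the last complete block and $G_{L+1}$ the remainder, which may be empty. Then $\mu(G_i)\le2^i$ for all $i\le L+1$.

Let $\bar R_i$ be the average rate in $G_i$. Every rate in $G_{i+1}$ is at most $\bar R_i$, so
$$\mu\cdot R\le R_1+4\sum_{i=1}^L(a_i-a_{i-1})\bar R_i.\tag{7}$$

Put $u_{i,m}=Q_m(a_i)$ for $0\le i\le L$. We have $P_m(|G_i|)\ge\mu([|G_i|])\ge\mu(G_i)\ge a_i$ and $a_i\ge2a_{i-1}$. Hence, for $1\le i\le L$,
$$u_{i,m}\le|G_i|,\qquad u_{i,m}\ge2u_{i-1,m}.\tag{8}$$

**Step 3: The genie.** Order each group uniformly and independently. Let $G_i[j]$ be the first $j$ users of $G_i$. Call group $i$ *long* in mode $m$ if $u_{i,m}>1$, and *short* otherwise. Define
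$$B_{i,m}=\bigcup_{i'<i,\ i'\text{ long in }m}G_{i'}\big[\lceil u_{i',m}\rceil\big].$$
These sets shrink as $m$ increases. For $t\in m$, put
$$\Delta_t(i,j)=h_t\big(B_{i,m}\cup G_i[j-1]\big)-h_t\big(B_{i,m}\cup G_i[j]\big)\in[0,1].$$

Fix $v\in(a_{i-1},a_i]$ and let $J_m=\lceil Q_m(v)\rceil$. Then $1\le J_m\le\lceil u_{i,m}\rceil\le|G_i|$, and $J_m$ is nonincreasing in $m$. Apply Lemma 2 to a uniform user $k\in G_i$. Take $A_m$ to be $B_{i,m}$ together with the first $J_m-1$ users in a uniform ordering of $G_i\setminus\{k\}$.

Given $B_{i,m}$, the pair $(A_m,A_m\cup\{k\})$ has the same law as the pair of sets defining $\Delta_t(i,J_m)$. Integrating over $v$ and summing over $i$ gives
$$n\sum_{i=1}^L(a_i-a_{i-1})\bar R_i\le\sum_m\sum_{t\in m}\mathbb E\sum_{i,j}\ell_m(i,j)\,c_m(|B_{i,m}|+j)\,\Delta_t(i,j)+o(n).\tag{9}$$
Here $\ell_m(i,j)$ is the length of $(a_{i-1},a_i]\cap(P_m(j-1),P_m(j)]$, and only terms with $\ell_m(i,j)>0$ occur. By (4),
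$$\sum_i\ell_m(i,j)\le\theta_m/c_m(j).\tag{10}$$

**Step 4: The cost of one slot.** Fix $t\in m$ and the orderings. For a short group, $B_{i,m}$ is empty and only $j=1$ occurs. By (10), the short groups together contribute at most $\theta_m$ to the inner sum in (9).

For a long group, $\ell_m(i,j)>0$ implies $\lceil u_{i-1,m}\rceil\le j\le\lceil u_{i,m}\rceil$. Since $\lceil u\rceil\le2u$ for $u>1$, (8) gives
$$|B_{i,m}|\le\lceil u_{i-1,m}\rceil+2\sum_{i'\le i-2}u_{i',m}\le j+2u_{i-1,m}\le3j .$$
By (1) and (10), the coefficient of $\Delta_t(i,j)$ is at most $4\theta_m$.

The terms $\Delta_t(i,j)$ with $i$ long and $j\le\lceil u_{i,m}\rceil$ are the successive decrements of $h_t$ along one increasing chain of sets. Their sum is therefore at most one. So the long groups contribute at most $4\theta_m$.

The right side of (9) is thus at most $5n\Theta+o(n)$. Lemma 2 with empty sets gives $R_1\le\sum_m\eta_mc_m(1)$. This is at most $\Theta$ by (4), because $P_m(1)\ge1$. Now (7) yields $\mu\cdot R\le21\Theta$. $\blacksquare$

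## V. Achievability Proof of Theorem 1

A *batch* consists of $N$ message symbols for each user in a set $A$ of size $k$. In this section, reception sets are intersected with $A$. Claims about durations and decoding hold with probability tending to one as $N\to\infty$.

### A. Transmission in rounds

**Lemma 3.** *A batch can be sent by a linear code in rounds, with arbitrary pauses between them. Each round lies within one mode and uses no knowledge of later rounds. Suppose that a fixed number $s\ge0$ of rounds have taken place, in modes $e_1,\dots,e_s$, and put*
$$y_s(i)=\prod_{l=1}^s\big(1-c_{e_l}(i)\big),\qquad i\in[k].$$

*(a) Round $s+1$ lasts $N\sum_iy_s(i)+o(N)$ slots.*

*(b) For any $\varepsilon>0$, delivery can be completed in the current or a later mode $m$ within $N\big(\sum_iy_s(i)/c_m(i)+\varepsilon\big)$ further slots.*

*Proof.* Let $U_s$ be the union of $s$ independent reception sets with the laws of modes $e_1,\dots,e_s$. It avoids a given set of $i$ users with probability $y_s(i)$. For nonempty $B\subseteq A$, let
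$$\pi_s(B)=\Pr(U_s=B\setminus\{a\}),\qquad a\in B.$$
By exchangeability, this does not depend on the choice of $a$.

The transmitter keeps a pool of symbols for each $B$. Each user in $B$ has received some of these symbols and is *missing* the rest. We maintain two properties after round $s$:

1. A user that learns all its missing symbols can decode its part of the batch.
2. Each user in $B$ is missing $N\pi_s(B)+o(N)$ symbols of pool $B$.

Initially, pool $\{a\}$ holds the message symbols of user $a$, and the other pools are empty.

Let $d_B$ be the largest number of symbols that a member of $B$ is missing from pool $B$. In round $s+1$, for each $B$, send $d_B+\lceil\sqrt N\rceil$ uniformly random linear combinations of that pool, once each. A combination received by the set $S$ is placed in the new pool $B\cup S$. There it is missing for exactly the users in $B\setminus S$. The new pools replace the old ones at the end of the round. Every receiver can reconstruct this bookkeeping from the reception sets.

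Suppose user $a$ learns its new missing symbols. It then has every combination formed from each old pool $B\ni a$. The coefficient matrix of its old missing symbols has full column rank, except with probability at most $q^{-\sqrt N}$. This preserves property 1.

By the law of large numbers, the number of symbols that $a$ is missing from the new pool $B'\ni a$ is
$$N\sum_{B\ni a}\pi_s(B)\Pr(a\notin S,\ B\cup S=B')+o(N)=N\pi_{s+1}(B')+o(N).$$
This preserves property 2.

To find the duration, identify $A$ with $[k]$ and take $a=\min B$ in the definition of $\pi_s(B)$. Then
$$\sum_B\pi_s(B)=\sum_{i=1}^k\Pr\big(U_s\subseteq\{i+1,\dots,k\}\big)=\sum_{i=1}^ky_s(i),$$
which proves (a).

For (b), run $s'$ more rounds in mode $m$. Summing geometric series in (a) shows that they take at most $N\sum_iy_s(i)/c_m(i)+o(N)$ slots. Each user is then missing $Ny_{s+s'}(1)+o(N)$ symbols in total. Repeat each of these until that user receives it. For a large fixed $s'$, this takes fewer than $\varepsilon N/2$ slots. $\blacksquare$

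### B. Grouping rounds into stages

A single round can be much longer than the time that (2) allows for a stage. We therefore give each stage a random number of rounds, often zero. The next lemma shows that the data left behind never become too costly. Its second part is needed only for Theorem 4.

**Lemma 4.** *Fix $\lambda\ge2$, $\varepsilon>0$, and finitely many routes of length $k$, possibly in different mode sequences. A batch can be delivered along each route so that stage $j$ runs in mode $m_j$, depends only on the laws of modes $m_k,\dots,m_j$, and lasts at most*
$$N(\gamma_j+\varepsilon)/c_{m_j}(j)$$
*slots. One may take $\gamma_j=\lambda$ for every $j$.*

*Moreover, let $D\ge2$ be an integer with $\lambda':=\lambda(1-1/D)/(1+\lambda/(D-1))>2$. For $D\le j\le k/D$, one may instead take*
$$\gamma_j=\gamma(\lambda,D):=\frac\lambda{\lambda'}+\frac{2\lambda e^{-\lambda'/2}}{\lambda'-2}.$$

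*Proof.* For $j=k,\dots,2$, let stage $j$ consist of $T_j$ rounds. The $T_j$ are independent and geometric on $\{0,1,\dots\}$, with means
$$g_j=\frac{\lambda}{(j-1)\,c_{m_j}(j)}.$$
Stage 1 completes delivery by Lemma 3(b). We first bound the mean durations, divided by $N$, that Lemma 3 assigns to these stages.

Let $z_j(i)$ be the expectation of $y(i)$ at the start of stage $j$, and let $Z_j=\sum_iz_j(i)$. Thus $z_k(i)=1$. Fix $j\ge2$ and write $c=c_{m_j}$. Since $\mathbb E(1-c(i))^{T_j}=1/(1+g_jc(i))$,
$$z_{j-1}(i)=\frac{z_j(i)}{1+g_jc(i)}.\tag{11}$$
The mean duration of stage $j$ is therefore
$$\sum_iz_j(i)\,\mathbb E\,\frac{1-(1-c(i))^{T_j}}{c(i)}=g_jZ_{j-1}=\frac{\lambda Z_{j-1}}{(j-1)\,c(j)}.\tag{12}$$

We claim that $Z_j\le j$ for all $j$. This holds for $j=k$. Assume it for some $j\ge2$, and put
$$\beta_i=1+\frac{2\min\{i,j\}}{j(j-1)} .$$
By (1), $1+g_jc(i)\ge\beta_i$. Also $\sum_{i<j}\beta_i=j$, and $\beta_i\le\beta_j$ with equality for $i\ge j$. Using (11) and $z_{j-1}(i)\le1$,
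$$\begin{aligned}0\ge Z_j-j&\ge\sum_{i\ge j}\beta_jz_{j-1}(i)-\sum_{i<j}\beta_i\big(1-z_{j-1}(i)\big)\\&\ge\beta_j\big(Z_{j-1}-(j-1)\big).\end{aligned}$$
The claim follows. So (12) is at most $\lambda/c(j)$. Apart from the arbitrarily small term in Lemma 3(b), stage 1 has mean duration at most $Z_1/c_{m_1}(1)\le1/c_{m_1}(1)$.

For the second part, let $D\le j\le k/D$ and $s=j-1$. By (1) and (11),
$$z_s(i)\le\prod_{l=j}^k(1+\xi_l)^{-1},\qquad\xi_l=\frac{\lambda\min\{i,l\}}{l(l-1)}\le\frac\lambda{D-1}.$$
For every $i$,
$$\sum_l\xi_l\ge\lambda\min\{i,s\}\Big(\frac1s-\frac1k\Big)\ge\lambda\Big(1-\frac1D\Big)\frac{\min\{i,s\}}s .$$
For $i>s$, the terms with $l\le i$ also give $\sum_l\xi_l\ge\lambda\ln(i/s)$.

Now use $\ln(1+\xi)\ge\xi/(1+\xi)$. For $i\le s$ we obtain $z_s(i)\le e^{-\lambda'i/s}$. For $i>s$ we obtain
$$z_s(i)\le\min\{e^{-\lambda'},(s/i)^{\lambda'}\}\le e^{-\lambda'/2}(s/i)^{\lambda'/2}.$$
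Comparing sums with integrals gives
$$Z_s\le\frac s{\lambda'}+\frac{2s\,e^{-\lambda'/2}}{\lambda'-2}.$$
So (12) is at most $\gamma(\lambda,D)/c(j)$.

It remains to remove the randomness of the $T_j$. Split the batch into a large fixed number of equal parts, coded separately. For each part and stage, draw an independent uniform variable, and let $T_j$ be the corresponding quantile of its geometric law. This choice depends on the route only through $c_{m_j}(j)$.

The duration of stage $j\ge2$ per symbol is at most $kT_j$, and that of stage 1 is bounded, so the law of large numbers applies. Hence some realization of the uniform variables makes every stage duration, averaged over the parts, as close to its mean as we wish on all the given routes. Fix that realization. Only finitely many rounds now occur, and Lemma 3 applies as $N\to\infty$. $\blacksquare$

### C. Completing the proof

Take a schedule $\rho$ and a number $0<\alpha<1/2$. For each $(A,\mathbf m)$ with positive rate, form a batch with $N=\lfloor\alpha n\rho(A,\mathbf m)\rfloor$. Send it by Lemma 4 with $\lambda=2$.

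By (2), the stages placed in mode $m$ need at most $\alpha(2+\varepsilon)n\eta_m$ slots. They fit when $\varepsilon$ is small. Letting $\alpha\uparrow1/2$ gives $\frac12\mathcal T\subseteq\mathcal C$ and $C_{\rm sym}\ge F/2$. This completes the proof of Theorem 1. $\blacksquare$

## VI. Inter-Modal Gain and the Order of the Modes

Lemma 3(b) with $s=0$ shows that mode $m$ alone supports the symmetric rate $\eta_mr_m$. Thus $C_{\rm sym}\ge R_{\rm sep}$ in every ordering.

### A. Proof of Theorem 2

Let $w_m(j)=r_m/c_m(j)$, which is a probability vector. If $\delta_a>\delta_b$, then $c_a(j)/c_b(j)$ is strictly increasing in $j$. Indeed, it is proportional to $\sum_{l=0}^{j-1}\delta_a^l\big/\sum_{l=0}^{j-1}\delta_b^l$, and
$$\delta_a^j\sum_{l=0}^{j-1}\delta_b^l-\delta_b^j\sum_{l=0}^{j-1}\delta_a^l=\sum_{l=0}^{j-1}(\delta_a\delta_b)^l\big(\delta_a^{j-l}-\delta_b^{j-l}\big)>0 .$$
Hence $w_b\succeq w_a$ and $w_b\ne w_a$.

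If $\delta_1\le\dots\le\delta_M$, these vectors are admissible in (3). They give $C_{\rm sym}\le F\le R_{\rm sep}$.

Otherwise there are modes $a<b$ with $\delta_a>\delta_b$. Take a batch of small rate $\rho$ for all $K$ users. Run one round in mode $a$ and complete delivery in mode $b$. Use separate coding in the remaining time. By Lemma 3, we can approach the symmetric rate
$$R_{\rm sep}+\rho\Big(1-Kr_a-r_b\sum_i\frac{1-c_a(i)}{c_b(i)}\Big)=R_{\rm sep}+\rho\sum_ic_a(i)\big(w_b(i)-w_a(i)\big).$$
Since $0<\delta_a<1$, the function $c_a$ is strictly increasing. The last sum is therefore positive. $\blacksquare$

### B. Proof of Theorem 3

**Upper bound:** By (1) and $H_j\le j$,
$$\frac{c_m(j)}{r_m}=\sum_i\frac{c_m(j)}{c_m(i)}\le jH_j+K-j\le K+(j-1)H_K .$$
In (3), use for every mode the vector $w(j)=\Lambda^{-1}/(K+(j-1)H_K)$, where
$$\Lambda=\sum_{j=1}^K\frac1{K+(j-1)H_K}\ge\int_0^K\frac{dx}{K+xH_K}=\frac{\ln(1+H_K)}{H_K}.$$
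This gives $C_{\rm sym}\le F\le R_{\rm sep}/\Lambda$.

**Lower bound:** For $j\in[K]$, define
$$\nu_j=\sum_{i=1}^K\frac1{\max\{i,j\}}=1+H_K-H_j\le1+\ln\frac Kj.\tag{13}$$

**Lemma 5.** *Let $\sigma_j$ consist of two modes with independent erasures and*
$$(\delta_1,\eta_1)=\Big(1-\frac1K,\ K\Big),\qquad(\delta_2,\eta_2)=\Big(0,\ \frac j{1+\nu_j}\Big).$$
*Then $C_{\rm sym}(\sigma_j)\ge1/(1+\nu_j)$.*

*Proof.* Run $s=\lceil K/j\rceil$ rounds in mode 1 and complete delivery in mode 2. Note that $\delta_1^i\le e^{-i/K}\le1/(1+i/K)$. By Lemma 3, the time per unit rate in mode 1 is
$$\sum_i\sum_{l=0}^{s-1}\delta_1^{il}\le\sum_i\min\Big\{s,\frac1{1-\delta_1^i}\Big\}\le\sum_i\Big(1+\frac K{\max\{i,j\}}\Big)=K(1+\nu_j).$$
In mode 2 it is $\sum_i\delta_1^{is}\le\sum_{i\ge1}e^{-i/j}\le j$, up to an arbitrarily small excess. $\blacksquare$

For $\sigma_j$ we have $c_1(i)\le i/K$, so $r_1\le1/(KH_K)$. Also $r_2=1/K$. Taking $j=\lceil K/H_K\rceil$ and using (13),
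$$\frac{R_{\rm sep}}{C_{\rm sym}}\le\frac{1+\nu_j}{H_K}+\frac jK\le\frac{4+\ln H_K}{H_K}.$$
The reversed sequence has symmetric capacity $R_{\rm sep}$ by Theorem 2. Since $R_{\rm sep}$ does not depend on the order, the last assertion of Theorem 3 follows. $\blacksquare$

## VII. The Value of Prediction: Proof of Theorem 4

### A. Converse

Use the family $\{\sigma_j:j\in[K]\}$ of Lemma 5. Suppose that a forecast-free code achieves the rates $C_{\rm sym}(\sigma_j)/\Pi$.

All these sequences have the same first mode. So the average $\bar d(i)$ of $d_t(i)$ over that mode does not depend on $j$. By (5), $\sum_i\bar d(i)\le1$.

Apply (6) under $\sigma_j$ with $J_1=i$, and average over $J_2\in[i]$. Use $c_1(i)\le i/K$ in mode 1 and (5) in mode 2. Fano's inequality for the decoded prefixes and Lemma 5 then give, as $n\to\infty$,
$$\frac1{\Pi(1+\nu_j)}\le i\,\bar d(i)+\frac j{i(1+\nu_j)}+o(1).\tag{14}$$

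Let $L=\lceil\ln K\rceil$. If $\Pi\ge L$ there is nothing to prove, so assume $\Pi<L$. For $L\le i\le K$, choose $j=\lfloor i/L\rfloor\ge i/(2L)$. Then (13) and (14) give
$$\bar d(i)\ge\Big(\frac1\Pi-\frac1L\Big)\frac1{i\,\big(2+\ln(2LK/i)\big)}-o(1).$$
The last fraction decreases in $i$. Summing over $i$, comparing with the integral over $[L,K]$, and letting $n\to\infty$, we obtain
$$1\ge\Big(\frac1\Pi-\frac1L\Big)\ln\frac{2+\ln2K}{2+\ln2L}.$$
The logarithm is $(1-o(1))\ln\ln K$, and $1/L=o(1/\ln\ln K)$. Hence $\Pi_K\ge(1-o(1))\ln\ln K$.

**Remark 3 (A known deadline does not help).** We can equalize the total lengths of the $\sigma_j$ by appending a third mode with erasure probability $\delta_3$ close to one. Taking $J_3=1$ adds at most $\eta_3(1-\delta_3)$ to (14), which can be made arbitrarily small.

### B. Achievability

The transmitter divides every mode among the stages in fixed proportions. Put
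$$x_j=\frac1{j\nu_j}.$$
Fix a finite family $\Sigma$, take $\gamma_j$ from Lemma 4 with $k=K$, and choose any $\Gamma>\sum_j\gamma_jx_j$.

**The code:** Let $V_0(j)=0$ and $V_m(K+1)=\infty$. In mode $m$, for $j=K,\dots,1$ in turn, define
$$V_m(j)=\min\Big\{V_{m-1}(j)+\frac{\eta_mc_m(j)x_j}\Gamma,\ V_m(j+1)\Big\}.\tag{15}$$
These numbers depend only on the first $m$ modes. They are nondecreasing in $j$ and, by downward induction on $j$, in $m$.

In mode $m$, for $j=K,\dots,1$, apply stage $j$ to the message symbols in positions between $nV_{m-1}(j)$ and $nV_m(j)$. To do this, cut the messages beforehand at all the positions $\lfloor nV_m(j)\rfloor$ that arise in $\Sigma$, and treat each piece as a batch. There are finitely many batches. By (15), each batch meets its stages in the correct order.

Lemma 4 implements the stages with no knowledge of later modes. A route that is never finished can be extended arbitrarily when applying the lemma. Mode $m$ needs at most
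$$\frac{n\eta_m}{\Gamma}\sum_j(\gamma_j+\varepsilon)x_j+o(n)$$
slots, which fits for small $\varepsilon$. The code is therefore forecast-free and achieves the rate $V_M(1)$.

**Comparison with capacity:** Trace (15) backward from $V_M(1)$, always following a term that attains the minimum. Each step either raises $j$, or lowers $m$ and collects one summand. This produces $J_1\ge\dots\ge J_M$ with
$$V_M(1)=\frac1\Gamma\sum_m\eta_mc_m(J_m)x_{J_m}.$$

Define the probability vectors
$$w^J(i)=\frac1{\nu_J\max\{i,J\}}.$$
For $J'\ge J$, the ratio $w^{J'}(i)/w^J(i)$ is nondecreasing in $i$. So $w^{J_1}\succeq\dots\succeq w^{J_M}$. By (1), $\max_ic_m(i)w^J(i)=c_m(J)x_J$. Now (3) and Theorem 1 give
$$V_M(1)\ge F/\Gamma\ge C_{\rm sym}/\Gamma .$$
It follows that $\Pi_K\le\sum_j\gamma_jx_j$.

**The constant:** Put $\nu_0=1+H_K$. Then $1+x_j=\nu_{j-1}/\nu_j$ and $x_j\le1/j$. Since $x\le\ln(1+x)+x^2/2$ for $x\ge0$,
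$$\sum_jx_j\le\ln(1+H_K)+1 .$$
Taking $\gamma_j=\lambda=2$ proves the bound stated for every $K$.

For the sharp constant, use the second part of Lemma 4. The indices with $j<D$ or $j>K/D$ contribute at most $2(1+\ln D)$ to $\sum_jx_j$. Therefore
$$\Pi_K\le\gamma(\lambda,D)\big(\ln(1+H_K)+1\big)+2\lambda(1+\ln D).$$
Hence $\limsup_K\Pi_K/\ln\ln K\le\gamma(\lambda,D)$. Letting $D\to\infty$ and then $\lambda\to\infty$ sends the right side to one. $\blacksquare$

## VIII. Conclusion

For exchangeable receivers, the capacity region of the multi-modal BPEC is described, within universal constants, by a schedule of ordered stages. For the symmetric rate, the order of the modes can be worth a factor of about $\ln K/\ln\ln K$, and advance knowledge of them a factor of about $\ln\ln K$. Both statements have the exact leading constant. With independent erasures, the sum capacity is now known exactly whenever the channel never improves.

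We have not determined the exact capacity for general improving sequences, and we do not claim that the constants $2$ and $21$ are best possible. Lemma 2 extends directly to receivers with different statistics. Whether it gives a constant-factor characterization there is left open.
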